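# THE LIFETIME OF A FROZEN JACOBIAN IN SAFEGUARDED NEWTON–KRYLOV METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Jacobian reuse can be carried for large nonlinear systems with a Lipschitz, uniformly nonsingular Jacobian $J$. Let $\Lambda$ bound the length $\int\|\dot JJ^{-1}\|$ along the Newton path. We consider all methods, including randomized ones, that use residuals, untransposed Jacobian–vector products, and at most $r$ Jacobian refreshes, subject to a residual-growth test at every evaluation. The infimum of the convergence factors per evaluation that can be guaranteed for all smoothness constants, with a prefactor independent of the dimension, is $\varrho(\Lambda-r\pi)$. The function $\varrho$ is given by a Green function and equals one exactly from $\pi$ onward. Hence, if $\Lambda/\pi$ is not an integer, dimension-independent convergence requires exactly $\lfloor\Lambda/\pi\rfloor$ refreshes in the worst case. By comparison, the correction block of Al-Jaberi, Ismael, Obaid, and Eisa is guaranteed to contract on affine problems only below length $\ln2$. The upper bound adapts a known estimate for the Magnus expansion. The lower bound uses smooth systems whose Lipschitz constants are large but independent of the dimension.

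2020 Mathematics Subject Classification. 65H10; 65F10; 65Y20.

Key words and phrases. nonlinear systems; frozen Jacobian; Newton–Krylov methods; preconditioner reuse; lower bounds.

## 1. Introduction

We study the equation

$$F(X)=0,\qquad F\in C^2(\mathbb R^n,\mathbb R^n),\tag{1.1}$$

from a starting point with $F(X_0)\ne0$. All norms are Euclidean or induced by the Euclidean norm. We assume that

$$\|F'(X)^{-1}\|\le M,\qquad \|F'(X)-F'(Y)\|\le L\|X-Y\|,\qquad M^2L\|F(X_0)\|\le h\tag{1.2}$$

for all $X,Y$. By Hadamard's theorem [2], a $C^1$ self-map of $\mathbb R^n$ with uniformly bounded inverse derivative is a diffeomorphism. The Newton path $x(t)=F^{-1}(tF(X_0))$, $0\le t\le1$, therefore joins the unique root to $X_0$.

Forming and factorizing a Jacobian can cost much more than applying it to a vector. The Gain-FJ framework of Al-Jaberi, Ismael, Obaid, and Eisa [1] exploits this by using one matrix for several correction blocks. A defect test and a Krylov-work test trigger refreshes, and a growth test discards bad trial points. Its authors find that fewer setups usually come with more linear work, and they evaluate this tradeoff from measured counters.

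We ask for the exact form of the tradeoff. With a prescribed number of refreshes, how fast can any safeguarded method converge? The answer depends on the *Jacobian length*

$$\Lambda(F,X_0)=\int_0^1\|\dot J(t)J(t)^{-1}\|\,dt,\qquad J(t)=F'(x(t)).\tag{1.3}$$

Since $\|\dot x\|\le M\|F(X_0)\|$, this length is at most $h$. Let $\mathcal F(\Lambda,h)$ be the set of problems, in all dimensions, that satisfy (1.2) and have Jacobian length at most $\Lambda$.

### 1.1. Related work and the open question.

Preconditioner lagging is standard in Newton–Krylov practice [3]. Its effect can be estimated by norm, field-of-values, or pseudospectral bounds for GMRES [4]. These give sufficient conditions for one solver, rather than limits on all refresh strategies.

The constant $\pi$ comes from a different subject. Moan and Niesen [5], following Moan's thesis, showed that the fundamental matrix of $\dot Y=C(t)Y$ has no negative eigenvalue when $\int\|C\|<\pi$. Lakos [6] developed finer spectral and norm estimates. Lemma 2.2 below is a form of their argument.

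The closest count of Jacobians known to us is due to Yudin and Gasnikov [7]. They show that methods moving in the span of the observed Jacobian rows need order $h$ linearizations, using an underdetermined hard instance. We know of no earlier exact refresh count, or exact rate under a refresh budget, for square systems with Jacobian–vector products.

TABLE 1. The closest results and the present one.

| Work | Setting | Conclusion |
|---|---|---|
| Al-Jaberi et al. [1] | Frozen three-solve blocks | Local order and global convergence; setup savings measured experimentally |
| Moan–Niesen [5], Lakos [6] | Linear differential equations | Spectral control below length $\pi$ |
| Yudin–Gasnikov [7] | Row-span methods | Between $\lfloor h/51\rfloor$ and about $2h$ Jacobians in the global phase |
| This paper | All methods of Definition 3.1 | Optimal dimension-independent factor $\varrho(\Lambda-r\pi)$ |

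### 1.2. Contributions.

(i) We find the worst-case asymptotic GMRES factor $\varrho(\ell)$ for a matrix at distance $\ell$ from its preconditioner. It is less than one exactly when $\ell<\pi$ (Theorem 2.4).

(ii) For $\varrho(\Lambda-r\pi)<q<1$, we give a method that converges on $\mathcal F(\Lambda,h)$ with factor $q$ per evaluation and at most $r$ refreshes (Theorem 4.1).

(iii) Our main result is the matching lower bound. For $q<\varrho(\Lambda-r\pi)$ and sufficiently large $h$, no safeguarded method with $r$ refreshes attains factor $q$ uniformly in the dimension. This allows randomization, unlimited memory, and arbitrary use of stored Jacobians (Theorem 5.3).

(iv) For a fixed forcing term, $K$ GMRES steps are guaranteed to suffice up to distance $\pi-(1+o(1))\pi^5/(2\ln^2K)$, and no farther (Corollary 6.2).

Section 2 treats the linear problem. Sections 3 and 4 present and analyze the method. Section 5 proves the lower bound, Section 6 gives the consequences for work, and Sections 7–9 discuss their scope.

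## 2. Exact Convergence Factor of a Frozen Preconditioner

For nonsingular real matrices $A$ and $J$, let $d(A,J)$ be the infimum of $\int\|\dot J(t)J(t)^{-1}\|\,dt$ over piecewise $C^1$ paths of such matrices from $A$ to $J$. This distance is symmetric and satisfies the triangle inequality.

Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $P(0)=1$. The worst relative residual after $k$ steps of right-preconditioned GMRES is

$$\psi_k(\ell)=\sup\Big\{\min_{P\in\mathcal P_k}\|P(JA^{-1})y\|:\ n\ge1,\ \|y\|=1,\ d(A,J)\le\ell\Big\}.\tag{2.1}$$

### 2.1. The function $\varrho$.

For $0<\ell\le\pi$, put

$$\Omega_\ell=\{e^\omega:|\omega|\le\ell\},\qquad E_k(\ell)=\min_{P\in\mathcal P_k}\max_{\Omega_\ell}|P|.$$

By symmetry, allowing complex coefficients does not change $E_k$. If $\ell<\pi$, then $\Omega_\ell$ is a closed Jordan domain that omits zero. Let $g_\ell$ be the Green function of its complement with pole at infinity, extended by zero on $\Omega_\ell$. Define

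$$\varrho(\ell)=\begin{cases}0,&\ell\le0,\\ e^{-g_\ell(0)},&0<\ell<\pi,\\ 1,&\ell\ge\pi.\end{cases}\tag{2.2}$$

Classical Bernstein–Walsh theory [8] gives

$$E_k(\ell)\ge\varrho(\ell)^k,\qquad \lim_{k\to\infty}E_k(\ell)^{1/k}=\varrho(\ell)\in(0,1),\qquad 0<\ell<\pi.\tag{2.3}$$

The function $\varrho$ is nondecreasing. It is continuous on $(0,\pi)$, because the exterior conformal maps of $\Omega_\ell$ depend continuously on $\ell$ by Carathéodory's kernel theorem [9]. The polynomial $(1-z)^k$ gives $\varrho(\ell)\le e^\ell-1$, and hence continuity at zero. The next result includes continuity at $\pi$.

**Proposition 2.1** (Behavior at the threshold). *There are absolute constants $c,C>0$ such that, for $\ell<\pi$ sufficiently close to $\pi$,*

$$c\,e^{-\pi^3/\sqrt{\pi^2-\ell^2}}\le g_\ell(0)\le C\,e^{-\pi^3/\sqrt{\pi^2-\ell^2}}.\tag{2.4}$$

*Proof.* Put $\lambda=\sqrt{\pi^2-\ell^2}$ and define $\kappa$ by $\tanh2\kappa=\lambda/\pi$. The point $-e^\zeta$ belongs to $\Omega_\ell$ exactly when $\zeta$ is within distance $\ell$ of an odd multiple of $i\pi$. Consider

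$$\zeta(w)=\lambda\tan\frac{2\kappa w}{\pi},\qquad |\operatorname{Re}w|\le T:=\frac{\pi}{2\kappa}\arctan\frac1\lambda,\qquad |\operatorname{Im}w|\le\frac\pi2.$$

This maps the rectangle conformally into the channel between the circles $|\zeta\mp i\pi|=\ell$. The horizontal sides go into these circles, and $|\zeta|\le1$ when $\lambda\le1$. As $\lambda\to0$, we have $2\kappa=\lambda/\pi+O(\lambda^3)$, so

$$2T=\frac{\pi^3}{\lambda}+O(1),\qquad \zeta(\pm(T-w))\to\pm\frac{\pi^2}{\pi^2+w},\tag{2.5}$$

uniformly for bounded $w$ with $\operatorname{Re}w\ge0$. The function $W(w)=g_\ell(-e^{\zeta(w)})$ is positive and harmonic in the rectangle and vanishes on its horizontal sides.

For the upper bound, let $\mu(\sigma)$ be the maximum of $W$ on $\operatorname{Re}w=\sigma$. The image of this segment is a crosscut of $\mathbb C\setminus\Omega_\ell$. It separates infinity from zero and from the images of the segments to its left. The maximum principle gives

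$$g_\ell(0)\le\mu(-T)\le\mu(1-T).$$

Also $\mu(T)=O(1)$, since $g_\ell\le g_1$ for $\ell\ge1$. In a half-strip of width $\pi$, the harmonic measure of the end at distance $x$ is at most $(4/\pi)e^{-x}$. Therefore

$$\mu(-T)\le\mu(1-T)\le\frac4\pi\big(e^{-1}\mu(-T)+e^{1-2T}\mu(T)\big).$$

Since $4/(\pi e)<1$, we obtain $g_\ell(0)=O(e^{-2T})$.

For the lower bound, $g_\ell$ dominates the Green function of the unbounded component of $\mathbb C\setminus\Omega_\pi$. That component contains the compact set $\{-e^\zeta:|\zeta-1|\le1/10\}$. By (2.5), $W$ is thus bounded below by a positive absolute constant on $\{T+it:|t|\le1/2\}$.

Separation of variables shows that this segment has harmonic measure $(c_1+o(1))\sinh1/\sinh2T$ at $1-T$, with $c_1>0$. Hence $W(1-T)\ge c_2e^{-2T}$. The points $-e^{\zeta(1-T)}$ converge to a point of $(-1,0)$, and $(-1,0]$ is disjoint from $\Omega_\pi$. Harnack's inequality gives $g_\ell(0)\ge c_3W(1-T)$. Now (2.5) proves (2.4). □

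### 2.2. Matching bounds for GMRES.

**Lemma 2.2** (Polynomial bound). *If $d(A,J)\le\ell<\ell'<\pi$, then every polynomial $P$ satisfies*

$$\|P(JA^{-1})\|\le\frac{\ell'}{1-e^{\ell-\ell'}}\max_{\Omega_{\ell'}}|P|.\tag{2.6}$$

*Proof.* A piecewise $C^1$ curve $y$ in $\mathbb C^n\setminus\{0\}$ from $v$ to $w$ satisfies

$$\int\frac{\|\dot y\|}{\|y\|}\,dt\ge\Big(\ln^2\frac{\|w\|}{\|v\|}+\angle(v,w)^2\Big)^{1/2},\tag{2.7}$$

with the angle taken in $\mathbb R^{2n}$ [6, Theorem 3.1]. Indeed, if $y=e^\sigma\hat y$ with $\|\hat y\|=1$, the squared integrand is $\dot\sigma^2+\|\dot{\hat y}\|^2$.

Put $B=JA^{-1}$, and suppose that $\|Bv-zv\|=\varepsilon\|zv\|$ with $zv\ne0$ and $\varepsilon<1$. Join $v$ to $Bv$ by $J(t)A^{-1}v$, and then join $Bv$ to $zv$ by a segment. The first part contributes at most the length of $J(t)$ to (2.7). The second contributes at most $-\ln(1-\varepsilon)$. Thus $|\operatorname{Log}z|\le\ell-\ln(1-\varepsilon)$.

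It follows that the spectrum of $B$ lies in $\Omega_\ell$, and that

$$\|(zI-B)^{-1}\|\le\frac1{|z|(1-e^{\ell-\ell'})},\qquad z=e^\omega,\quad|\omega|=\ell'.$$

Cauchy's formula on this contour, where $|dz|=|z|\,|d\omega|$, gives (2.6). □

The converse uses the known sharpness of polynomial bounds for normal matrices [10].

**Lemma 2.3** (Extremal matrix). *For $0<\ell\le\pi$ and $k\ge1$, there are a real matrix $N_0$ with $\|N_0\|\le\ell$ and a unit vector $z_0$ such that*

$$\|P(e^{N_0})z_0\|\ge\varrho(\ell)^k\qquad\text{for all }P\in\mathcal P_k.\tag{2.8}$$

*For $\ell=\pi$, the matrix can be chosen skew-symmetric.*

*Proof.* Let $\ell<\pi$, and let $P_*$ minimize the convex function $\max_{\Omega_\ell}|P|^2$ on $\mathcal P_k$. By first-order optimality, zero is a convex combination of the gradients of $|P(e^{\omega_i})|^2$ at $P_*$. Here the $\omega_i$ are finitely many points with $|\omega_i|\le\ell$ and $|P_*(e^{\omega_i})|=E_k(\ell)$. If $w_i$ are the weights, convexity and (2.3) give

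$$\sum_iw_i|P(e^{\omega_i})|^2\ge\varrho(\ell)^{2k},\qquad P\in\mathcal P_k.$$

For $\ell=\pi$, Parseval's identity gives the same inequality with equal weights at the $(k+1)$st roots of unity and $\omega_i\in i(-\pi,\pi]$.

In either case take $N_0=\operatorname{diag}(\omega_i)$ and $z_0=(\sqrt{w_i})$, identifying each copy of $\mathbb C$ with $\mathbb R^2$. □

**Theorem 2.4** (Exact linear factor). *For every $\ell>0$,*

$$\psi_k(\ell)\ge\varrho(\ell)^k,\qquad\lim_{k\to\infty}\psi_k(\ell)^{1/k}=\varrho(\ell).$$

*Proof.* The path $e^{tN_0}$, $0\le t\le1$, has length $\|N_0\|$. Lemma 2.3 therefore gives the inequality, and shows that $\psi_k(\ell)=1$ for $\ell\ge\pi$. For $\ell<\ell'<\pi$, (2.3) and (2.6) give $\limsup_k\psi_k(\ell)^{1/k}\le\varrho(\ell')$. Let $\ell'\downarrow\ell$. □

### 2.3. Comparison with the three-solve block.

With frozen matrix $A$, the block of [1] is

$$U=Z-\tfrac13A^{-1}F(Z),\qquad V=Z-A^{-1}F(U),\qquad Z_+=Z-3A^{-1}F(V).$$

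**Proposition 2.5** (Shorter lifetimes). *Over affine maps with Jacobian $J$ and $d(A,J)\le\ell$, the worst residual ratio of this block is $(e^\ell-1)^3$. Moreover, $\psi_1(\ell)=\sin\ell$ for $0<\ell\le\pi/2$.*

*Proof.* Substitution gives $F(Z_+)=(I-JA^{-1})^3F(Z)$. Gronwall's inequality gives $\|I-JA^{-1}\|\le e^\ell-1$, and $J=e^\ell A$ attains the stated ratio. By (2.7), the angle between $y$ and $JA^{-1}y$ is at most $\ell$. This gives $\psi_1(\ell)\le\sin\ell$, with equality for a plane rotation. □

The three thresholds are therefore $\ln2$ for the block, $\pi/2$ for one optimally damped solve, and $\pi$ for GMRES.

## 3. Safeguarded Methods with a Refresh Budget

### 3.1. Evaluations and growth rejection.

Put $R(X)=\|F(X)\|/\|F(X_0)\|$. A *growth bound* is a nondecreasing function $\gamma:[0,1]\to[0,\infty)$ such that $\gamma(t)\ge t$ and $\gamma(t)\to0$ as $t\to0$. Examples are $2t$ and $10^6\sqrt t$.

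**Definition 3.1** (Safeguarded method). Fix a growth bound $\gamma$. A method initially receives $X_0$, $F(X_0)$, and $F'(X_0)$. Each *query* specifies a point $X$ and a vector $v$. At most $r$ queries are marked as *refreshes*. Let $R_k$ be the least value of $R$ among $X_0$ and the first $k$ query points. Query $k$ is treated as follows.

(a) If $R(X)>\gamma(R_{k-1})$, the method is told only that the query is rejected.

(b) Otherwise the query is *answered* with $F(X)$ and $F'(X)v$. A refresh also returns the whole matrix $F'(X)$.

Queries may be arbitrary measurable functions of earlier information and a random seed. All other computation is free.

The definition permits frozen corrections of any order, Krylov recycling, Broyden and Anderson updates, and simultaneous use of all stored Jacobians. Rule (a) is modeled on the growth test of [1], but it applies to every query and refers to the best point found so far.

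### 3.2. Complete algorithm.

**Algorithm 1.** Continuation with a Krylov-work test

Require: $X_0$, budget $r$, and positive integers $K,K',\nu$. Set $\Delta=1/\nu$, $t_j=1-j\Delta$, and $A=F'(X_0)$.

1. For $j=0,\dots,\nu-2$:
   - Put $y=t_{j+1}F(X_0)-F(X_j)$.
   - Apply $K$ GMRES steps to $F'(X_j)s=y$.
   - If the relative residual exceeds $1/10$, refresh $A\leftarrow F'(X_j)$ and set $s=A^{-1}y$.
   - Set $X_{j+1}=X_j+s$.
2. Put $X=X_{\nu-1}$. If fewer than $r$ refreshes have been used, refresh $A\leftarrow F'(X)$.
3. Repeatedly apply $K'$ GMRES steps to $F'(X)s=-F(X)$ and set $X\leftarrow X+s$.

Each GMRES solve starts from zero and is right-preconditioned by $A$. It stops early if it finds the exact solution.

## 4. Convergence Analysis

**Theorem 4.1** (Attainable factors). *Let $\Lambda>0$, let $r\ge0$ be an integer, and suppose $\varrho(\Lambda-r\pi)<q<1$. For every $h$, the parameters of Algorithm 1 can be chosen so that, throughout $\mathcal F(\Lambda,h)$, it uses at most $r$ refreshes, no query is rejected, and*

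$$R_k\le q^{\,k-C(1+h)}\qquad(k\ge0).\tag{4.1}$$

*The constant $C$ depends only on $\Lambda$, $r$, and $q$.*

*Proof.* Rescale $F$ and $X$ so that $\|F(X_0)\|=M=1$ and $L\le h$. This changes neither the algorithm nor the lengths. Integration along segments gives

$$d(F'(X),F'(Y))\le h\|X-Y\|\le h\|F(X)-F(Y)\|.\tag{4.2}$$

For an exact or GMRES solution of $F'(X)s=y$, the vector $F'(X)s$ is an orthogonal projection of $y$. Hence $\|s\|\le\|y\|$. If the relative residual is at most $\eta$, then

$$\|F(X+s)-F(X)-y\|\le\eta\|y\|+\tfrac h2\|y\|^2.\tag{4.3}$$

By continuity of $\varrho$, choose $\ell_2\in(0,\pi)$ with $\ell_2>\Lambda-r\pi$ and $\varrho(\ell_2)<q$. Then choose $\ell_1\in(\ell_2,\pi)$ and $0<\varepsilon\le\ell_2$ such that

$$\ell_1+\varepsilon<\pi,\qquad\Lambda-r\ell_1+\varepsilon\le\ell_2.$$

Theorem 2.4 supplies $K$ and $K'$ with

$$\psi_K(\ell_1+\varepsilon)\le\tfrac1{10},\qquad\psi_{K'}(\ell_2)\le\tfrac12q^{K'+1}.$$

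Let $\nu\ge2$ be the least integer for which $h\Delta\le\min\{1/8,\ \varepsilon/3,\ q^{K'+1}/2\}$.

We first show that Step 1 maintains

$$\|F(X_j)-t_jF(X_0)\|\le\Delta/4.\tag{4.4}$$

This holds at $j=0$. If it holds at $j$, then $\|y\|\le5\Delta/4$, and (4.3) bounds the next error by $\Delta/8+h\Delta^2\le\Delta/4$. In particular, the residual norms decrease.

By (4.2) and (4.4), $d(F'(X_j),J(t_j))\le h\Delta/4$. Suppose that a refresh occurs at $X_j$ while $A=F'(X_i)$. The choice of $K$ forces $d(A,F'(X_j))>\ell_1+\varepsilon$. The length of $J(t)$ on $[t_j,t_i]$ therefore exceeds $\ell_1$. These intervals have disjoint interiors, and $(r+1)\ell_1>\Lambda$. Thus Step 1 makes at most $r$ refreshes.

Now let $X$ be any point with $\|F(X)\|\le5\Delta/4$, as holds for $X_{\nu-1}$. If Step 2 refreshes, then

$$d(A,F'(X))\le5h\Delta/2\le\ell_2.$$

Otherwise Step 1 made exactly $r$ refreshes, so the length remaining after its last anchor is at most $\Lambda-r\ell_1$. Passing through $J(0)$ gives

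$$d(A,F'(X))\le h\Delta/4+\Lambda-r\ell_1+5h\Delta/4\le\ell_2.$$

In both cases, (4.3) shows that an iteration of Step 3 satisfies

$$\|F(X+s)\|\le\big(\tfrac12q^{K'+1}+\tfrac58h\Delta\big)\|F(X)\|\le q^{K'+1}\|F(X)\|.$$

The estimate persists by induction. Each such iteration uses at most $K'+1$ queries, while Steps 1 and 2 use at most $\nu(K+2)=O(1+h)$. This proves (4.1). Every query is made at a point of least residual so far, so none is rejected. □

## 5. A Matching Lower Bound

We construct $F^{-1}$ as a composition of $r+1$ stages. Each stage changes the Jacobian in an outer region and hides a linear system in a much smaller ball. Once the method sees the right-hand side of that system, the growth test denies it access to the intermediate Jacobians.

Slow radial twists are familiar from the geometry of nearly rigid maps [11]. Krylov lower bounds for general algorithms go back to Nemirovsky [12], and random rotations have been used to extend such bounds to randomized algorithms [13].

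### 5.1. Construction of one stage.

Fix a nondecreasing $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$, and $\varphi'\le2$. Let $0<\alpha\le1/16$ and $0<b\le ae^{-1/\alpha}$. For a real matrix $N$ with $\|N\|\le\pi$ and a unit vector $z$, define

$$H(u)=e^{-\theta N}(u+\alpha b\beta z),\qquad\theta=\varphi\Big(\alpha\ln\frac a{\|u\|}\Big),\qquad\beta=\varphi\Big(2-\frac{2\|u\|}b\Big),\tag{5.1}$$

with $\theta=1$ at $u=0$.

**Lemma 5.1** (Geometry of a stage). *The map $H$ is a $C^\infty$ diffeomorphism. It is the identity for $\|u\|\ge a$ and is affine for $\|u\|\le b/2$. The norms of $H'$, $(H')^{-1}$, and $H''$ have bounds independent of $n$, $N$, and $z$. Along each ray $u=tu_0$,*

$$\int_0^\infty\Big\|(H')^{-1}\frac{dH'}{dt}\Big\|\,dt\le\|N\|+C_\varphi\alpha,\tag{5.2}$$

*where $C_\varphi$ depends only on $\varphi$.*

*Proof.* Since $\beta=0$ wherever $\theta$ varies, differentiation gives $H'=e^{-\theta N}(I+D)$, where

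$$D=\alpha\varphi'\Big(\alpha\ln\frac a{\|u\|}\Big)\frac{Nuu^{\mathsf T}}{\|u\|^2}-2\alpha\varphi'\Big(2-\frac{2\|u\|}b\Big)\frac{zu^{\mathsf T}}{\|u\|}.\tag{5.3}$$

At most one of the two terms is nonzero at any point. Hence $\|D\|\le2\pi\alpha<1/2$, and both $H'$ and its inverse have norm at most $2e^\pi$. Hadamard's theorem shows that $H$ is a diffeomorphism.

The identity and affine regions are read from (5.1). For $\|u\|\ge b/2$, the derivatives of $\|u\|$ and $u/\|u\|$ have norms at most $1$ and $2/b$. Thus (5.3) bounds $H''$ independently of $n$, $N$, and $z$.

Along a ray,

$$(H')^{-1}\frac{dH'}{dt}=(I+D)^{-1}\big(-\dot\theta N(I+D)+\dot D\big).$$

Here $\int|\dot\theta|=1$. Since $u/\|u\|$ is constant, $\int\|\dot D\|\le\alpha(\pi+2)\int|\varphi''|$. Together with $\|D\|\le2\pi\alpha$, these estimates give (5.2). □

### 5.2. Information available within one stage.

Fix $k$ and $\ell\in(0,\pi]$. Take $N_0\in\mathbb R^{p\times p}$ and $z_0$ from Lemma 2.3. Let $n=pm$, let $f\in\mathbb R^m$ be a fixed unit vector, and put

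$$\hat N=N_0\otimes I_m,\qquad\hat z=z_0\otimes f,\qquad N=Q\hat NQ^{\mathsf T},\qquad z=Q\hat z,\tag{5.4}$$

where $Q$ is a uniformly distributed orthogonal matrix.

Consider a player who does not know $Q$ and adaptively makes at most $k$ queries $(Y_i,w_i,\tau_i)$. Put $u_i=H^{-1}(Y_i)$. The query is rejected if $\|u_i\|>\tau_i$. Otherwise it is answered with $u_i$ and $u_i'=H'(u_i)^{-1}w_i$. After any answer with $\|u_i\|<b$, all later thresholds must be at most $ae^{-1/\alpha}$.

**Lemma 5.2** (One-stage lower bound). *For any such player, with probability at least $1-3kp/m$, every query satisfies*

$$\|u_i\|\ge\tfrac12\alpha b\,\varrho(\ell)^k.\tag{5.5}$$

*Proof.* Use hats for the coordinates obtained by applying $Q^{\mathsf T}$. In these coordinates $H$ is the fixed map (5.1) with data $\hat N,\hat z$. A query is processed by computing $\hat Y_i$ and $\hat w_i$, testing for rejection, and, if it is answered, applying $Q$ to $\hat u_i$ and $\hat u_i'$.

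We generate $Q$ only as these operations require it. Suppose it has been specified on a subspace $\mathcal K$. Conditional on the past, it is uniform among the orthogonal extensions. To compute $Q^{\mathsf T}Y$, split $Y$ into its components in $Q\mathcal K$ and $(Q\mathcal K)^\perp$. The first has a known preimage. The second has a preimage of uniform direction in $\mathcal K^\perp$, which we obtain by projecting a fresh standard Gaussian vector. Values of $Q$ itself are sampled in the same way, with separate randomness.

At most $2k$ Gaussian vectors $\xi_1,\dots,\xi_{2k}$ are needed for preimages, and we draw them in advance. Then $\hat Y_i$ and $\hat w_i$ lie in the span of these vectors and of the earlier answers $\hat u_j,\hat u_j'$.

Regard each $\xi_i$ as a $p\times m$ matrix, and let $\mathcal G\subset\mathbb R^m$ be the span of all their rows. The space $\mathcal V_0=\mathbb R^p\otimes\mathcal G$ contains every $\xi_i$ and is invariant under $\hat N$. With $B=e^{\hat N}$, define

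$$\mathcal V_i=\mathcal V_0+\operatorname{span}\{\hat z,B\hat z,\dots,B^{i-1}\hat z\}.$$

We claim that $\hat Y_i,\hat w_i\in\mathcal V_{i-1}$ for every $i$.

Before the first answer with norm below $b$, equations (5.1) and (5.3) give, for each answered query,

$$\hat u_i=e^{\theta\hat N}\hat Y_i,\qquad\hat u_i'\in e^{\theta\hat N}\hat w_i+\operatorname{span}\{\hat N\hat u_i\}.$$

By induction, all these answers lie in $\mathcal V_0$. For the first answer with norm below $b$, and for all later answers, we have $\|u_i\|\le ae^{-1/\alpha}$. Then $\theta=1$ and the first term of (5.3) vanishes, so

$$\hat u_i\in B\hat Y_i+\operatorname{span}\{\hat z\},\qquad\hat u_i'\in B\hat w_i+\operatorname{span}\{\hat z\}.$$

Since $B\mathcal V_{i-1}\subset\mathcal V_i$, induction proves the claim.

If $\|u_i\|>b/2$, then (5.5) is immediate. Otherwise, whether or not the query is answered,

$$\hat u_i=B\hat Y_i-\alpha b\hat z\in-\alpha b\,\big(P(e^{N_0})z_0\big)\otimes f+\mathcal V_0$$

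for some $P\in\mathcal P_k$. Projecting onto $\mathcal V_0^\perp$ and using (2.8) gives

$$\|u_i\|\ge\alpha b\,\varrho(\ell)^k\operatorname{dist}(f,\mathcal G).$$

The law of $\mathcal G$ is rotation invariant, and its dimension is at most $2kp$. The squared norm of the projection of $f$ onto $\mathcal G$ therefore has mean at most $2kp/m$. By Markov's inequality, it exceeds $3/4$ with probability at most $3kp/m$. Outside this event, $\operatorname{dist}(f,\mathcal G)\ge1/2$. □

### 5.3. Composition of the stages.

**Theorem 5.3** (Lower bound for all safeguarded methods). *Fix a growth bound $\gamma$, a number $\Lambda>0$, and an integer $r\ge0$. Suppose that either*

$$0<q<\varrho(\Lambda-r\pi),\qquad\text{or}\qquad q=1\ \text{ and }\ \Lambda>(r+1)\pi.$$

*There are $h<\infty$ and $c>0$, depending only on $\gamma,\Lambda,r,q$, with the following property. For every $k\ge1$ and $\delta\in(0,1)$, there are a dimension $n$ and a distribution of $C^\infty$ problems in $\mathcal F(\Lambda,h)$ of that dimension such that every method of Definition 3.1 satisfies*

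$$\Pr\{R_k\ge c\,q^k\}\ge1-\delta.\tag{5.6}$$

*Proof.* Choose $\ell\in(0,\pi]$ with $\ell<\Lambda-r\pi$ and $\varrho(\ell)\ge q$. In the first case this is possible by continuity, and in the second we take $\ell=\pi$. Put $\ell_1=\dots=\ell_r=\pi$ and $\ell_{r+1}=\ell$. Choose $\alpha\in(0,1/16]$ so that

$$r\pi+\ell+(r+1)C_\varphi\alpha\le\Lambda.\tag{5.7}$$

Starting from $a_1=1$, choose positive radii with

$$\gamma(b_j)\le a_je^{-1/\alpha},\qquad a_{j+1}=\alpha b_j/4.\tag{5.8}$$

None of these choices depends on $k$ or $\delta$.

Apply Lemma 2.3 to each $\ell_j$, and pad the matrices and vectors with zeros to a common size $p$. Take $m\ge3(r+1)kp/\delta$ and $n=pm$. Let $H_j$ be the stage (5.1), (5.4) with radii $a_j,b_j$, using independent rotations $Q_j$. Define

$$F_0=\mathrm{id},\qquad F_j=H_j^{-1}\circ F_{j-1},\qquad F=F_{r+1}.$$

Let $X_0$ be a fixed unit vector. Then $F_j(X_0)=X_0$ and $F_j'(X_0)=I$ for every $j$.

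We first verify membership in the class. Write $G=F^{-1}=H_1\circ\dots\circ H_{r+1}$. Lemma 5.1 bounds $G'$, $(G')^{-1}$, and $G''$ independently of $k$, $n$, and the rotations. It therefore also bounds $(F')^{-1}$ and $F''$, which gives (1.2) with a fixed $h$.

Each $H_j$ maps the ball $\|u\|\le a_j$ onto itself. For $j\ge2$, this ball lies in the affine region of $H_{j-1}$. Consequently, $G$ equals $H_j$ followed by a fixed affine map on $a_{j+1}\le\|u\|\le a_j$, and on the whole ball when $j=r+1$. Along the Newton path,

$$\dot JJ^{-1}=-G'(tX_0)^{-1}\frac d{dt}G'(tX_0).$$

The affine factor cancels in this expression. By (5.2) and (5.7), the Jacobian length is at most $\Lambda$.

It remains to bound the progress of a method. Condition on its random seed, and consider its first $k$ queries. Divide them into $r+1$ epochs, some possibly empty. Epoch $j$ ends with the $j$th refresh query, or at the end of the run if there is none. Set

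$$c_j=\tfrac12\alpha b_j\varrho(\ell_j)^k.$$

These numbers decrease, and $c_j=2a_{j+1}$ for $j\le r$. Let $\mathcal A_j$ be the event that, when the method is run on $F_j$, all queries in epochs $1,\dots,j$ have residual norm at least $c_j$. This event depends only on $Q_1,\dots,Q_j$. Let $\mathcal A_0$ be the sure event.

Condition on values of $Q_1,\dots,Q_{j-1}$ for which $\mathcal A_{j-1}$ holds. The maps $F_j$ and $F_{j-1}$ agree near every point with $\|F_{j-1}(X)\|>a_j$. Their runs thus coincide through epoch $j-1$, including the matrices returned by refreshes. The history at the start of epoch $j$ is therefore fixed, while $Q_j$ is still uniform.

In that epoch, a query $(X,v)$ to $F_j$ is a query to $H_j^{-1}$ with

$$Y=F_{j-1}(X),\qquad w=F_{j-1}'(X)v,$$

and with the threshold supplied by the growth test. After an answer with norm below $b_j$, all later thresholds are at most $\gamma(b_j)\le a_je^{-1/\alpha}$. No full matrix is returned until the last point of the epoch has been chosen. Lemma 5.2 therefore shows that $\mathcal A_j$ fails with conditional probability at most $3kp/m$.

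Summing over $j$ gives $\Pr(\mathcal A_{r+1})\ge1-\delta$. On this event $R_k\ge c_{r+1}$, which proves (5.6) with $c=\alpha b_{r+1}/2$. □

*Remark 5.4* (Conditioning). When $\Lambda>(r+1)\pi$, all the matrices $N$ can be chosen skew-symmetric. The condition number of $F'(X)$ is then at most $((1+2\pi\alpha)/(1-2\pi\alpha))^{r+1}$ everywhere. Stagnation thus occurs with condition numbers arbitrarily close to one.

## 6. Work Model and Refresh Counts

### 6.1. The exact tradeoff.

Fix a growth bound. Call $q\in(0,1]$ *attainable* for $(\Lambda,r)$ if, for every $h$, some method of Definition 3.1 satisfies $\mathbb ER_k\le C_hq^k$ for all $k$ and all problems in $\mathcal F(\Lambda,h)$.

**Corollary 6.1** (Optimal factor and refresh count). *The infimum of the attainable factors is $\varrho(\Lambda-r\pi)$. If $\Lambda/\pi$ is not an integer, the least budget that permits a dimension-independent query bound for every $h$ and every residual tolerance is $\lfloor\Lambda/\pi\rfloor$.*

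*Proof.* The factor one is always attainable, and Theorem 4.1 covers every other factor above $\varrho(\Lambda-r\pi)$. If $q<q'<\varrho(\Lambda-r\pi)$, Theorem 5.3 gives one value of $h$ for which the worst-case expectation is at least $c(q')^k/2$ for every $k$. Hence $q$ is not attainable.

For $r=\lfloor\Lambda/\pi\rfloor$, we have $\varrho(\Lambda-r\pi)<1$. For smaller $r$, we have $\Lambda>(r+1)\pi$, and the case $q=1$ of Theorem 5.3 applies. □

Since the Jacobian length is at most $h$, a budget of $\lfloor h/\pi\rfloor$ refreshes always suffices under (1.2).

### 6.2. A finite Krylov-work threshold.

Fix a forcing term $\eta\in(0,1)$ and put $\ell_K=\sup\{\ell:\psi_K(\ell)\le\eta\}$. This is the distance up to which a work test with threshold $K$ is guaranteed not to request a refresh.

**Corollary 6.2** (Lifetime under an iteration limit). *As $K\to\infty$,*

$$\ell_K=\pi-(1+o(1))\frac{\pi^5}{2\ln^2K}.\tag{6.1}$$

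*Proof.* If $\psi_K(\ell)\le\eta$, Theorem 2.4 gives $\ell<\pi$ and $g_\ell(0)\ge\ln(1/\eta)/K$. By (2.4), $\pi^3/\sqrt{\pi^2-\ell^2}\le\ln K+O(1)$. This proves the upper estimate for $\ell_K$.

Conversely, for large $K$ choose $\ell'$ with $g_{\ell'}(0)=2\ln K/K$. Let $\Phi$ be the exterior conformal map of $\Omega_{\ell'}$, so that $|\Phi(0)|^K=K^2$. Let $\Phi_K$ be its Faber polynomial of degree $K$. Kövari and Pommerenke [14] proved a bound that implies $|\Phi_K|\le C_0\sqrt K$ on any nondegenerate continuum with connected complement, with $C_0$ absolute.

The maximum principle, applied to $\Phi_K-\Phi^K$ in the exterior, gives

$$|\Phi_K(0)|\ge K^2-C_0\sqrt K-1.$$

Hence $E_K(\ell')=O(K^{-3/2})$, and Lemma 2.2 gives $\psi_K(\ell'-1/K)=O(K^{-1/2})$. Thus $\ell_K\ge\ell'-1/K$ for large $K$. Finally, (2.4) gives $\pi^3/\sqrt{\pi^2-\ell'^2}=(1+o(1))\ln K$, which proves (6.1). □

## 7. Discussion

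The block of [1] leaves a factor $\pi/\ln2\approx4.53$ in guaranteed reuse length. GMRES with current Jacobian–vector products recovers this factor in the limit, and no method of Definition 3.1 can do better uniformly in the dimension. A Krylov-work test suffices for this purpose, without a defect test. The approach to the limit is very slow, as (6.1) shows.

Some restriction on revisiting old points is necessary. Suppose that $J_0$ is factorized, that products with $J_1,\dots,J_m$ remain available, and that $\|J_{i+1}J_i^{-1}-I\|\le1/5$. A solver for $J_i$ with relative residual $1/4$ has relative residual at most $1/4+(1/5)(5/4)=1/2$ for $J_{i+1}$. One refinement step restores $1/4$. Recursion therefore solves with $J_m$ to that accuracy using $2^m-1$ products and no refresh. The growth test excludes this recursion on the systems of Section 5.

## 8. Limitations

(1) The lower bound is a worst-case statement in which the dimension grows with the number of queries. In fixed dimension, $n$ products recover a Jacobian.

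(2) The constant $h$ of the hard systems is large and depends on $\gamma$. We do not claim that $\lfloor h/\pi\rfloor$ is the optimal count in terms of $h$ alone.

(3) Transposed products are available only for stored matrices. Current transposed products, or structure such as positive definiteness, lead to different problems.

(4) Algorithm 1 uses bounds for $\Lambda$ and $h$, exact products, and exact solves with the stored matrix. Incomplete factorizations and rounding errors are not analyzed.

(5) At $\Lambda=(r+1)\pi$ the optimal factor is one, but we do not decide whether slower dimension-independent convergence is possible.

## 9. Conclusions

For the safeguarded, transpose-free methods of Definition 3.1, each Jacobian setup is worth exactly $\pi$ units of Jacobian length in the high-dimensional worst case. With $r$ refreshes, the remaining length determines the optimal factor $\varrho(\Lambda-r\pi)$. Preconditioned GMRES with a work test comes arbitrarily close to this factor, and neither higher-order corrections, recycling, nor randomization improves it within the class.
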